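# On the Exponential Slowdown of Hedge in Selfish Routing with Nonlinear Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-atomic routing games in which the loss of a path is $u(\text{latency})$, for a common $C^2$ function $u$ with $u'>0$. The Nash equilibria do not depend on $u$. For affine $u$, the Hedge algorithm is known to approach them in time polylogarithmic in the number of paths. We show that this property characterizes affine functions. For every other $u$, we construct games with $O(n^3)$ edges, piecewise linear latencies of slope $O(n)$, and prescribed lists of polynomially many paths, in which Hedge, started from the uniform distribution, stays at constant distance from equilibrium for $2^{\Omega(n)}$ iterations. This holds for the strategies and for their averages, for every common sequence of learning rates in $(0,1]$, and also for the discrete replicator update. Conversely, we prove that Hedge with small, non-summable learning rates always converges. Up to a logarithmic factor, the total learning rate it needs for a fixed accuracy is at most exponential in a polynomial of the Lipschitz constant of path latencies and the inverse of the smallest population mass.

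## 1 Introduction

In a routing game, players choose paths in a network, and the latency of an edge grows with its load. The Nash equilibria minimize a convex potential [1], which makes the game well suited to distributed learning. Blum, Even-Dar and Ligett [2] showed that no-regret play is close to equilibrium on most days. Krichene, Drighès and Bayen [3, 4] bounded the potential gap of the average strategy by the discounted regret. They also proved that the strategies themselves converge for approximate replicator updates with sublinear regret, including Hedge and the replicator update REP. For Hedge, their rate depends only logarithmically on the number of paths. Faster rates under smoothness are given in [5, 6].

These rates require the loss fed to the algorithm to be the latency itself. The definition of an equilibrium does not: it only compares paths. Suppose that players use an increasing function $u$ of the latency, because they dislike long delays disproportionately, or simply to normalize their losses. The equilibria and the regret bound of Hedge are unchanged, and with small learning rates the same convex potential still decreases at every step. We ask whether a good convergence rate survives.

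In the worst case it survives only for affine $u$. For every other $C^2$ function with $u'>0$, the polylogarithmic convergence time becomes exponential in a power of the network size (Theorem 1). As in [4], each population has its own set of admissible paths, and our example uses this freedom. We also show that, for small learning rates, the slowdown is at most exponential in a polynomial of a natural condition number (Theorem 2).

The closest lower bound is due to Anagnostides, Panageas, Patris and Sandholm [7], who show that Hedge can take exponential time in finite potential games; see [8] for fictitious play. The potentials there are not convex. In non-atomic routing, Hedge can be chaotic when its step is too large [9], an effect that disappears for small steps. To our knowledge, Theorem 1 is the first superpolynomial lower bound for Hedge in non-atomic routing that holds for arbitrarily small common learning rates.

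Two ingredients have antecedents. Phases that lengthen because a learner must undo its accumulated scores go back to Shapley [10] and drive [7, 8]. Hofbauer and Weibull [11] showed that a nonlinear response to fluctuating payoffs can protect dominated strategies; see also [12]. There the fluctuation is supplied by a cycling game or an opponent. Here it must be produced, for exponentially long, by dynamics that descend a convex potential.

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 the upper bound.

## 2 Online learning in the routing game

### 2.1 Routing game

Population $k$ has mass $m_k>0$, with $\sum_k m_k=1$, and a finite set $\mathcal P_k$ of paths. A state is $\mu=(\mu^k)_k\in\prod_k\Delta^{\mathcal P_k}$. Edge $e$ has load $x_e=\sum_k m_k\sum_{p\ni e}\mu^k_p$ and a non-negative, non-decreasing, Lipschitz latency function $c_e$. The path latencies $\ell_p(\mu)=\sum_{e\in p}c_e(x_e)$ are assumed to lie in $[0,1]$. We write
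$$\langle g,\mu\rangle=\sum_k m_k\sum_{p\in\mathcal P_k}g^k_p\mu^k_p,\qquad \|\mu\|=\sum_k m_k\|\mu^k\|_1 .$$
Let $L=\max_p\sum_{e\in p}\operatorname{Lip}(c_e)$. The *condition number* of the game is
$$Q=\max\{1,\;L,\;1/\min_k m_k\}.$$

### 2.2 Nash equilibria

A state is a Nash equilibrium if every population uses only its paths of least latency. The set $\mathcal N$ of equilibria is the set of minimizers of the convex potential
$$V(\mu)=\sum_e\int_0^{x_e}c_e(z)\,dz .$$
Let $V_*$ be the minimum. For $\mu^*\in\mathcal N$, convexity gives
$$V(\mu)-V_*\le\langle\ell(\mu),\mu-\mu^*\rangle\le\min\{1,\|\mu-\mu^*\|\}.\tag{1}$$
A lower bound on the potential gap is therefore a lower bound on the distance to $\mathcal N$.

### 2.3 The Hedge and REP algorithms

**Assumption.** The loss of path $p$ is $u(\ell_p)$, where $u:[0,1]\to[0,1]$ is $C^2$ and $u'>0$. All players use the same learning rates $\eta_t\in(0,1]$, with $\sum_t\eta_t=\infty$. Players of the same population start from the same distribution, which has full support.

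Write $\ell^{(t)}=\ell(\mu^{(t)})$, and let $\bar u_k^{(t)}$ be the average loss of population $k$. For $p\in\mathcal P_k$, the updates are
$$\text{Hedge: }\ \mu_p^{(t+1)}\propto\mu_p^{(t)}e^{-\eta_tu(\ell_p^{(t)})},\qquad 
\text{REP: }\ \mu_p^{(t+1)}=\mu_p^{(t)}\Big(1+\eta_t\big(\bar u_k^{(t)}-u(\ell_p^{(t)})\big)\Big).$$
Set
$$\Gamma_T=\sum_{t<T}\eta_t,\qquad \bar\mu^{(T)}=\frac1{\Gamma_T}\sum_{t<T}\eta_t\mu^{(t)},\qquad R=1+\max_p\ln\frac1{\mu_p^{(0)}} .$$
For affine $u$, the analysis of Hedge in [3, 4] gives
$$V(\bar\mu^{(T)})-V_*=O\Big(\frac{R+\sum_{t<T}\eta_t^2}{\Gamma_T}\Big).\tag{2}$$

Throughout, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $u$.

## 3 Slow convergence of strategies and their averages

**Theorem 1.** *Let $u$ satisfy the Assumption and not be affine. There is $\varepsilon_0=\varepsilon_0(u)>0$ such that, for every large multiple $n$ of $4$, there is a routing game with*

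- *$2n$ populations of equal mass, each with a prescribed list of $n^{O(1)}$ paths,*
- *$O(n^3)$ edges with piecewise linear latencies of slope $O(n)$, and $Q=O(n^3)$,*

*in which the following holds. For Hedge or REP, started from the uniform distributions, with any learning rates satisfying the Assumption,*
$$V(\mu^{(T)})-V_*\ge\varepsilon_0\quad\text{and}\quad V(\bar\mu^{(T)})-V_*\ge\varepsilon_0\qquad\text{whenever }0<\Gamma_T\le2^{cn}.$$

In these games $R=O(\log n)$. With $\eta_t=(t+1)^{-1/2}$ and affine losses, (2) brings the gap of the average below $\varepsilon_0$ in $O(\log^2n)$ iterations. With $u$, it takes $2^{\Omega(n)}$.

The theorem also covers a standard algorithm that is fed the true latencies. For fixed $b\in(0,\frac12]$, the linear multiplicative weights rule $\mu_p^{(t+1)}\propto\mu_p^{(t)}(1-b\,\ell_p^{(t)})$ is Hedge with $\eta_t=1$ and $u(\ell)=-\ln(1-b\ell)$. The constants then depend on $b$.

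**Idea of the construction.** The game has $n$ *blocks*. A block is a pair of populations, each with *old* and *new* paths. Moving both to their new paths always lowers the potential, but a *signal* decides which of the two would benefit.

Each population also crosses a road common to all its paths. This road does not affect its preferences, but it sets the slope of $u$, and hence the speed of learning. We make the population learn faster when its new paths are bad than when they are good. As long as the signal alternates, both populations then drift away from their new paths.

The alternation is produced by earlier blocks, each of which flips the signal when it moves. One of them eventually turns the signal off. The block then needs a time proportional to the elapsed time to undo what it has learned, so the blocks move at geometrically increasing times.

### 3.1 Example network

**Parameters.** Choose $h_0,h_1\in(0,1)$ with $w:=u'(h_0)/u'(h_1)<1$. Choose an integer $r$ such that $q=2^{1/r}$ satisfies $q-1\le(1-w)/32$. For $1\le j\le n$, define
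$$j^*=\max\{0,\;r\lfloor j/r\rfloor-r\},\qquad q_j=q^{\,j-j^*},\qquad \beta_j=\frac{1-w}{2q_j-1+w}.$$
Then $1\le j-j^*<2r$, so $1<q_j<4$ and $(1-w)/8\le\beta_j\le1-w$. Put
$$\alpha_j=\frac{(1-\beta_j)-w(1+\beta_j)}2=\beta_j(q_j-1),\qquad b_j=\frac{(1-\beta_j)+w(1+\beta_j)}2\in(0,1].$$
If $j^*>0$, then $q_j\ge2$, and so $\alpha_j\ge(1-w)/8$.

Let $\varepsilon>0$ be small enough in terms of $u$. In Sections 3.2 and 3.3, the implied constants do not depend on $\varepsilon$. Set
$$N=\lceil16n^2/\varepsilon^2\rceil,\qquad\Lambda=\ln N,\qquad T_0=\Lambda/\varepsilon^2 .$$

**Populations.** Block $j$ consists of two populations $(j,\sigma)$, $\sigma=\pm1$, each of mass $1/(2n)$. Each has $N$ old and $N$ new paths, indexed by $\iota\in\mathbb Z/N\mathbb Z$. Every old path of block $j$ is listed in $\lceil e^{\alpha_jT_0}\rceil=n^{O(1)}$ copies.

We describe paths as sets of edges. To obtain a graph, put all edges in series and give each a parallel bypass of zero latency. Coinciding paths are made distinct using $O(\log n)$ further edges of zero latency.

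Call a state *symmetric* if, in each population, all old paths have equal probability and all new paths have equal probability. Such a state is described by the total probabilities $y_{j\sigma}$ of the new paths.

**Signals.** Put $z_j=0$ if $j^*=0$, and otherwise
$$z_j=1+2\sum_{i=1}^{j^*-1}(-1)^iy_{i+}+(-1)^{j^*}y_{j^*+}.$$
Always $|z_j|\le2n$. If $y_{1+},\dots,y_{i+}$ equal $1$ and the later ones equal $0$, then $z_j=(-1)^i$ for $i<j^*$, and $z_j=0$ for $i\ge j^*$.

**Roads.** A *road* is a set of $N$ edges indexed by $\mathbb Z/N\mathbb Z$. The old (or new) paths of a population have *weight* $a$ on the road if path $\iota$ contains its edges $\iota+1,\dots,\iota+a$. In a symmetric state, every edge of the road has load
$$\frac1{2nN}\sum_{j,\sigma}\big(a^{\rm old}_{j\sigma}(1-y_{j\sigma})+a^{\rm new}_{j\sigma}y_{j\sigma}\big).$$

Let $Z$ be an affine function of $y$ with integer coefficients of absolute value at most $N$. Use the absolute value of each coefficient as a weight, on the new paths if the coefficient is positive and on the old paths if it is negative. The load is then $(Z+Z_0)/(2nN)$ for a constant $Z_0$.

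Given a non-decreasing $F\ge0$, assign each edge the latency $c(x)=F(2nNx-Z_0)/N$. The whole road then has latency $F(Z)$, and a path of weight $a$ pays $aF(Z)/N$. Giving a further population equal old and new weights only changes $Z_0$.

For each $j$ we build three roads in this way.

- Road $A_j$ has latency $\varepsilon(1+\chi_j)$, where $\chi_j$ is the projection onto $[-1,1]$ of $Z=z_j+N(y_{j+}-y_{j-})$. The new paths of $(j,+)$ and the old paths of $(j,-)$ therefore use all of it.
- Road $B_{j\sigma}$, for $\sigma=\pm1$, has latency $h(\sigma z_j)$. Here $h$ equals $h_0$ on $(-\infty,-\frac23]$, equals $h_1$ on $[-\frac13,\infty)$, and is affine in between. We take $Z=\sigma z_j$ if $h_1>h_0$, and $Z=-\sigma z_j$ otherwise. In addition, every path of $(j,\sigma)$ uses all of this road.

Finally, the old paths of $(j,+)$ contain an edge of constant latency $\varepsilon(1+\beta_j)$, and the new paths of $(j,-)$ contain one of constant latency $\varepsilon(1-\beta_j)$.

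A path meets the roads of other blocks in at most $6n$ edges, whose total latency is at most $6n/N\le\varepsilon^2$. Thus a block controls the later signals almost without feeling them. In every symmetric state, the latencies of population $(j,\sigma)$ satisfy
$$\ell^{\rm old},\ell^{\rm new}\in[h(\sigma z_j),\,h(\sigma z_j)+3\varepsilon],\qquad 
\ell^{\rm old}-\ell^{\rm new}=\varepsilon(\beta_j-\sigma\chi_j+e_{j\sigma}),\quad|e_{j\sigma}|\le\varepsilon.\tag{3}$$

In every state, path latencies are at most $\max(h_0,h_1)+3\varepsilon\le1$. There are $O(nN)$ edges, each of slope $O(n)$, and each path contains $O(N)$ edges of non-constant latency. This gives the size bounds in the theorem.

### 3.2 Dynamics of the scores

The uniform state is symmetric, and both updates preserve symmetry. Define the *scores* and their sum by
$$s_{j\sigma}=\ln\frac{y_{j\sigma}}{1-y_{j\sigma}},\qquad S_j=s_{j+}+s_{j-}.$$
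Initially $s_{j+}=s_{j-}=-\alpha_jT_0+O(1)$.

We measure time by $\tau_t=T_0+\varepsilon u'(h_1)\Gamma_t$, and call $\tau_{t+1}-\tau_t=O(\varepsilon)$ the *length* of iteration $t$.

Under Hedge, a score changes by $\eta_t(u(\ell^{\rm old})-u(\ell^{\rm new}))$. Under REP this is multiplied by $1+O(\varepsilon)$, since the losses within a population differ by $O(\varepsilon)$. By (3) and the mean value theorem, in both cases the change of $s_{j\sigma}$ per unit length is
$$\rho_{j\sigma}=\omega_{j\sigma}(\beta_j-\sigma\chi_j+e_{j\sigma}),\qquad 0<\omega_{j\sigma}=O(1),\tag{4}$$
where
$$\omega_{j\sigma}=1+O(\varepsilon)\ \text{ if }\sigma z_j\ge-\tfrac13,\qquad \omega_{j\sigma}=w+O(\varepsilon)\ \text{ if }\sigma z_j\le-\tfrac23 .$$
In particular, no score changes by more than $1/4$ in one iteration.

Call block $j$ *low* if $S_j\le-2\Lambda$, and *high* if $S_j\ge2\Lambda$. The road $A_j$ forces the two populations to move together.

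**Lemma 1.** *If block $j$ is low, then $y_{j+}\le8n/N$. If it is high, then $1-y_{j+}\le8n/N$.*

*Proof.* Consider the ratio $y_{j+}/(y_{j-}+3n/N)$. It starts below $1$ and grows by a factor of at most $e^{1/2}<2$ per iteration. Whenever it is at least $1$, we have $\chi_j=1$, so $\rho_{j+}<0<\rho_{j-}$ and the ratio decreases. Hence it never exceeds $2$.

If the block is low, one of its scores is at most $-\Lambda$, so $\min_\sigma y_{j\sigma}\le1/N$. Therefore $y_{j+}\le2(1+3n)/N\le8n/N$.

For the second claim, apply the same argument to $(1-y_{j+})/(1-y_{j-}+3n/N)$. When this ratio is at least $1$, we have $\chi_j=-1$ and $\rho_{j-}<0<\rho_{j+}$. ∎

**Lemma 2.**

*(i) If blocks $1,\dots,j^*$ are high, then $\rho_{j+}+\rho_{j-}=2\beta_j+O(\varepsilon)\ge\beta_j$.*

*(ii) Let $0\le i<j^*$. If blocks $1,\dots,i$ are high, blocks $i+1,\dots,j^*$ are low, and both scores of block $j$ are at most $-2\Lambda$, then*
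$$\rho_{j\sigma}=-\alpha_j-\sigma(-1)^ib_j+O(\varepsilon).$$

*Proof.* By Lemma 1, $z_j$ is within $16n^2/N\le\varepsilon$ of $0$ in case (i), and of $(-1)^i$ in case (ii).

In case (i), both factors $\omega_{j\sigma}$ are $1+O(\varepsilon)$, so $\chi_j$ cancels from the sum up to $O(\varepsilon)$.

In case (ii), $N|y_{j+}-y_{j-}|\le1/N$, so $\chi_j=(-1)^i+O(\varepsilon)$. By (4), $\rho_{j\sigma}$ equals $-(1-\beta_j)+O(\varepsilon)$ if $\sigma=(-1)^i$, and $w(1+\beta_j)+O(\varepsilon)$ otherwise. ∎

### 3.3 Switching times

Let $t_0=0$, and let $t_i$ be the first iteration at which blocks $1,\dots,i$ are all high. Since $j^*<j$, Lemma 2(i) shows that these blocks then stay high, and that every $t_i$ is finite. Put $T_i=\tau_{t_i}$.

*Epoch* $i$ consists of the iterations $t_i\le t<t_{i+1}$. Block $j$ is *waiting* in epoch $i$ if $j^*>i$. An iteration of epoch $i$ is *regular* if all blocks $j>i$ are low and both scores of every waiting block are at most $-2\Lambda$.

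**Lemma 3.** *For $0\le i<n$:*

*(a) $T_{i+1}=(q_{i+1}+O(\varepsilon))\,T_{(i+1)^*}$.*

*(b) $T_{i+1}=(q+O(\varepsilon))\,T_i$.*

*(c) Throughout epoch $i$, both scores of every waiting block are at most $-2\Lambda$. The irregular iterations of the epoch have total length $O(\Lambda)$.*

*Proof.* We first check that (a), for all indices up to $i$, implies (b). For $i=0$ the two statements coincide. If $i\ge1$ and $(i+1)^*=i^*$, divide the expressions for $T_{i+1}$ and $T_i$. Otherwise $i+1=m+2r$, where $m=i^*$ is a multiple of $r$. Then (a) gives
$$T_{i+1}=(2+O(\varepsilon))T_{m+r}=(4+O(\varepsilon))T_m,\qquad T_i=(q^{2r-1}+O(\varepsilon))T_m,$$
and (b) follows because $q^{2r}=4$.

Now assume the lemma for all indices below $i$. For $i'\le i$, (b) gives $T_{i'}\ge q^{i'/2}T_0$, so $(i'+1)\Lambda=O(\varepsilon^2T_{i'})$.

Consider an iteration $t<t_{i+1}$, or $t=t_i$, and suppose that the irregular iterations before $t$ have length $O(\Lambda)$ in each epoch. Their total length is then at most $\varepsilon\tau_t$. We use Lemma 2(ii) on regular iterations and $\rho_{j\sigma}=O(1)$ on the others. If $t\le t_{j^*}$, this gives
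$$s^{(t)}_{j\sigma}=-\alpha_j\tau_t-\sigma b_jJ_t+O(\varepsilon\tau_t),\tag{5}$$
where $J_t$ is the sum of the lengths of the iterations before $t$, counted with sign $(-1)^{i'}$ in epoch $i'$.

*Blocks that are no longer waiting.* Let $j^*\le i<j$. Sum (5) over $\sigma$ at time $t_{j^*}$, and apply Lemma 2(i) afterwards. Since $\alpha_j=\beta_j(q_j-1)$,
$$S_j^{(t)}=2\beta_j(\tau_t-q_jT_{j^*})+O(\varepsilon\tau_t)\qquad\text{for all }t\ge t_{j^*}.\tag{6}$$
As $i-j^*<2r$, the earlier cases of (b) give
$$q_jT_{j^*}=(q^{j-i}+O(\varepsilon))\,T_i .$$

Take $j=i+1$. By (6), $S_{i+1}$ is negative at $t_i$. At $t_{i+1}$ it has therefore just crossed $2\Lambda$, and its value is $O(\varepsilon T_0)$. Substituting in (6) proves (a), and hence (b). The constants in (5) and (6) come only from Lemma 2, the initial scores and the bound $\varepsilon\tau_t$ on the irregular length, so they do not grow with $i$.

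If $j\ge i+2$, then throughout epoch $i$, (6) gives
$$S_j\le2\beta_j\big(q-q^2+O(\varepsilon)\big)T_i\le-2\Lambda,$$
so block $j$ is low. The sum $S_{i+1}$ increases at rate at least $(1-w)/8$. The iterations of epoch $i$ at which block $i+1$ is not low thus have total length $O(\Lambda)$.

*Waiting blocks.* We argue by induction on $t$ within epoch $i$. Suppose the score bound in (c) has held before $t$. Then the only irregular iterations so far in this epoch are those at which block $i+1$ is not low. So (5) applies at $t$.

By (b), the lengths of epochs $0,\dots,i$ increase, with successive ratios $q+O(\varepsilon)$. The alternating sum $J_t$ therefore satisfies
$$|J_t|\le T_{i+1}-T_i\le2(q-1)\tau_t\le\frac{1-w}{16}\tau_t .$$
A waiting block has $\alpha_j\ge(1-w)/8$ and $b_j\le1$. Hence (5) gives
$$s_{j\sigma}^{(t)}\le-\Big(\frac{1-w}{16}-O(\varepsilon)\Big)\tau_t\le-2\Lambda .$$
This completes both inductions. ∎

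### 3.4 Proof of Theorem 1

Let $n\ge8r$. Every block $j>n/2$ has $j^*>n/4$. By Lemma 3(c), at all iterations before $t_{n/4}$ the state lies in the convex set
$$\mathcal C=\{\mu\text{ symmetric}:\ y_{j\sigma}\le\tfrac12\text{ for all }j>n/2\text{ and both }\sigma\}.$$
The averages up to that time lie in $\mathcal C$ as well.

From any state in $\mathcal C$, increase all these $y_{j\sigma}$ at unit speed for time $1/2$. By (3), the derivative of $V$ along this segment is
$$-\frac{\varepsilon}{2n}\sum_{j>n/2}(2\beta_j+e_{j+}+e_{j-})\le-\frac{\varepsilon(1-w)}{32}.$$
Thus $V-V_*\ge\varepsilon_0:=\varepsilon(1-w)/64$ on $\mathcal C$.

Finally, Lemma 3(b) gives $T_{n/4}\ge q^{n/8}T_0$. For a suitable $c>0$ and large $n$, the inequality $\Gamma_T\le2^{cn}$ implies $\tau_T<T_{n/4}$, that is, $T<t_{n/4}$. ∎

## 4 Convergence of strategies

**Theorem 2.** *Let $u$ satisfy the Assumption. There is $c_0=c_0(u)>0$ such that, in every routing game, Hedge with $\eta_t\le c_0/Q$ satisfies, for all $T\ge1$,*
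$$\max\{V(\mu^{(T)}),\,V(\bar\mu^{(T)})\}-V_*\le C\Big(\frac R{\Gamma_T}\Big)^{c/Q^{20}}.$$
*In particular, $\mu^{(t)}\to\mathcal N$.*

The example of Section 3 is sustained by fluctuating latencies. We show that fluctuations must be paid for by a decrease of the potential, and that without them the regret bound forces progress.

### 4.1 Descent of the potential

We now write time as a plain superscript, and $V^t=V(\mu^t)$. Let
$$D(\nu,\mu)=V(\nu)-V(\mu)-\langle\ell(\mu),\nu-\mu\rangle .$$
We use the standard inequalities
$$\|\ell(\nu)-\ell(\mu)\|_\infty^2\le2L\,D(\nu,\mu)\le L^2\|\nu-\mu\|^2.\tag{7}$$
For the first, an edge whose latency changes by $d_e$ contributes at least $d_e^2/(2\operatorname{Lip}(c_e))$ to $D$, and Cauchy–Schwarz applies along each path. The second holds because $\ell$ is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\infty$.

Let $\lambda_k^t$ and $v_k^t$ be the mean and the variance of the latency in population $k$, and let $v^t=\sum_km_kv_k^t$. Quantities indexed by $k$ are also viewed as vectors that are constant on $\mathcal P_k$. Put $\delta^t=u(\ell^t)-u(\lambda^t)$, so that coordinatewise $c|\ell^t-\lambda^t|\le|\delta^t|\le C|\ell^t-\lambda^t|$. The update reads
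$$\mu_p^{t+1}=\mu_p^te^{-\eta_t(\delta_p^t+\xi_k^t)},\qquad \xi_k^t=\eta_t^{-1}\ln\mathbb E\,e^{-\eta_t\delta^t},\tag{8}$$
where $\mathbb E$ is the expectation under the current distribution of population $k$.

**Lemma 4.** *We have $|\xi_k^t|\le Cv_k^t$, $\ \|\mu^{t+1}-\mu^t\|\le C\eta_t\sqrt{v^t}$, and $V^t-V^{t+1}\ge c\,\eta_tv^t$.*

*Proof.* Taylor's formula gives $|\mathbb E\delta|\le Cv_k$, and also $\mathbb E\delta^2\le Cv_k$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$-\mathbb E\delta\le\xi_k\le-\mathbb E\delta+\eta\,\mathbb E\delta^2 .$$
This proves the first claim. The second follows from (8) and Cauchy–Schwarz. Next,
$$\sum_{p\in\mathcal P_k}\ell_p^t(\mu_p^{t+1}-\mu_p^t)=\frac{\mathbb E[(\ell-\lambda_k)(e^{-\eta\delta}-1)]}{\mathbb E\,e^{-\eta\delta}}\le-c\,\eta v_k .$$
By (7), $V^{t+1}-V^t\le-c\eta_tv^t+CL\eta_t^2v^t$. Choosing $c_0$ small proves the third claim. ∎

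### 4.2 Fluctuations of the latencies

For an interval $I=[s,s')$ of iterations, let $|I|=\sum_{t\in I}\eta_t$, and let $\operatorname{avg}_I$ denote the $\eta$-weighted average. With $a^t=(\ell^t,\lambda^t)$, define the potential drop $W$ and the fluctuation $X$ by
$$W(I)=V^s-V^{s'}\in[0,1],\qquad X(I)^2=\operatorname{avg}_I\|a^t-a^s\|_\infty^2\le1 .$$
By Lemma 4, Cauchy–Schwarz and the definition of $Q$, for $s\le t\le s'$,
$$\|\mu^t-\mu^s\|\le C\sqrt{|I|W},\qquad\|a^t-a^s\|_\infty\le2Q\|\mu^t-\mu^s\|\le CQ\sqrt{|I|W}.\tag{9}$$

Our goal is to remove the factor $|I|$ from the second bound, on average. Put $f_p^t=\ln(\mu_p^s/\mu_p^t)$, and
$$Y^2=\operatorname{avg}_I\langle(\delta^t)^2,\mu^s\rangle,\qquad H=\frac1{|I|}\max_{s\le t\le s'}\langle f^t,\mu^s\rangle .$$
Note that $\langle f^t,\mu^s\rangle=\sum_km_k\mathrm{KL}_k^t$, where $\mathrm{KL}_k^t\ge0$ is the relative entropy of the distribution of population $k$ at time $s$ with respect to that at time $t$.

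**Lemma 5.** *If $|I|\ge1$, then $v^s\le CQ^2W$ and $X^2+H\le CQ^2(W+Y^2)$.*

*Proof.* Take an initial subinterval $I'$ of $I$ with $1\le|I'|\le2$. On $I'$ we have $\mu^s\le C\mu^t$ coordinatewise, so
$$v^s\le Cv^t+C\|a^t-a^s\|_\infty^2 .$$
Average over $I'$, and apply Lemma 4 and (9) to $I'$. This gives the first claim.

For the second, the mean value theorem gives
$$\frac{\delta_p^t}{u'(\lambda_k^s)}=\ell_p^t-\lambda_k^t+O\Big(|\delta_p^t|\big(|\delta_p^t|+\|a^t-a^s\|_\infty\big)\Big).$$
Also, with $D^t=D(\mu^s,\mu^t)\ge0$,
$$\langle\ell^t-\lambda^t,\mu^s\rangle=\langle\ell^t,\mu^s-\mu^t\rangle=V^s-V^t-D^t .$$
By (8), $f^{t+1}-f^t=\eta_t(\delta^t+\xi^t)$. Sum this identity with weights $m_k\mu^s_p/u'(\lambda_k^s)$, and use Lemma 4 and Cauchy–Schwarz. For every $t'\in[s,s']$,
$$\sum_k\frac{m_k\mathrm{KL}_k^{t'}}{u'(\lambda_k^s)}+\sum_{s\le t<t'}\eta_tD^t\le|I|\big(W+CY^2+CXY\big)+CW .$$
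All terms on the left are non-negative, so
$$H+\operatorname{avg}_ID^t\le C(W+Y^2+XY).\tag{10}$$

On the other hand,
$$\lambda_k^t-\lambda_k^s=\sum_{p\in\mathcal P_k}\mu_p^s(\ell_p^t-\ell_p^s)-\sum_{p\in\mathcal P_k}\mu_p^s(\ell_p^t-\lambda_k^t).$$
Together with (7) and $m_k\ge1/Q$, this gives $X^2\le CQ(\operatorname{avg}_ID^t+Y^2)$. Insert (10) and use $CQXY\le\frac12X^2+\frac12C^2Q^2Y^2$. We obtain $X^2\le CQ^2(W+Y^2)$, and (10) then bounds $H$. ∎

It remains to control $Y$. The time integral of $\delta^t$ is essentially $f^t$, which is controlled by $H$. So $Y$ can be large only if $\delta^t$ oscillates on a shorter time scale. This suggests an induction on scales.

**Proposition 1.** *For every interval $I$, $\ X(I)^2\le CQ^{20}\,W(I)$.*

*Proof.* Let $M=\lceil C_1Q^2\rceil$, where $C_1$ is large. The constants $C$ below do not depend on $C_1$. We prove, by induction on the number of iterations in $I$, that
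$$W(I)\le M^{-10}\quad\Longrightarrow\quad X(I)^2\le M^4W(I).\tag{11}$$
Since $X\le1$, this gives $X^2\le M^{10}W$ for all intervals.

If $|I|\le M^3$, then (11) follows from (9). Otherwise, since $\eta_t\le1$, we can split $I$ into consecutive intervals $I_i=[s_i,s_{i+1})$, $1\le i\le M$, with
$$\frac{|I|}{2M}\le|I_i|\le\frac{2|I|}M .$$
As $V^t$ is non-increasing, the induction hypothesis applies to every proper subinterval of $I$.

Let $\bar\delta^i=\operatorname{avg}_{I_i}\delta^t$. The vector $\delta^t$ is a Lipschitz function of $a^t$ in the supremum norm. Splitting its mean square on each $I_i$ into variance and squared mean, and using $\sum_iW(I_i)=W$, we get
$$Y^2\le\sum_i\frac{|I_i|}{|I|}\Big(CX(I_i)^2+\langle(\bar\delta^i)^2,\mu^s\rangle\Big)\le CM^3W+\sum_i\frac{|I_i|}{|I|}\langle(\bar\delta^i)^2,\mu^s\rangle.\tag{12}$$

The hypothesis on $I_i\cup I_{i+1}$ shows that $\bar\delta^i$ and $\bar\delta^{i+1}$ are both within $CM^2\sqrt W$ of $\delta^{s_i}$. Chaining these bounds from $s_1=s$ gives
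$$\|\bar\delta^i-\delta^s\|_\infty\le\zeta:=CM^3\sqrt W .$$
Hence, coordinatewise, $(\bar\delta^i)^2\le|\bar\delta^i|(|\delta^s|+\zeta)$, and so
$$(\bar\delta^i)^2\le(\delta^s)^2+2\zeta|\bar\delta^i|.\tag{13}$$

Next, the inequality $\ln x\le x-1$ gives $\mu_p^s\max(-f_p^t,0)\le|\mu_p^t-\mu_p^s|$. By (9),
$$\langle|f^t|,\mu^s\rangle\le|I|H+C\sqrt{|I|W}.$$
By (8),
$$|I_i|\,\bar\delta^i=f^{s_{i+1}}-f^{s_i}-\sum_{t\in I_i}\eta_t\xi^t .$$
The terms in $\xi$ contribute at most $CW$ in total, by Lemma 4. Therefore
$$\sum_i\frac{|I_i|}{|I|}\langle|\bar\delta^i|,\mu^s\rangle\le CM\Big(H+\sqrt{W/|I|}\Big).\tag{14}$$

Combine (12)–(14) with $\langle(\delta^s)^2,\mu^s\rangle\le Cv^s\le CQ^2W$. Since $|I|>M^3$ and $\sqrt W\le M^{-5}$,
$$Y^2\le C\Big(M^3W+Q^2W+M^4\sqrt W\,H+M^{5/2}W\Big)\le C\Big(M^3W+\frac HM\Big).$$
Lemma 5 now gives
$$X^2+H\le\frac{CQ^2}{M}\,(M^4W+H).$$
For $C_1$ large, the factor in front is at most $1$. This proves (11). ∎

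### 4.3 Proof of Theorem 2

Take averages over $[0,T)$, and write $g_T=V^T-V_*$ and $G_T=\operatorname{avg}(V^t-V_*)$. By monotonicity and convexity, $G_T$ bounds both gaps in the theorem.

Let $\Phi$ be the largest variance in time of a coordinate of $a^t$. Applying Proposition 1 to each interval $[s,T)$,
$$\Phi\le\frac1{\Gamma_T^2}\sum_{s<t<T}\eta_s\eta_t\|a^t-a^s\|_\infty^2\le CQ^{20}(G_T-g_T).\tag{15}$$

Since $\mu_p^T\le1$, (8) gives $\sum_{t<T}\eta_t(\delta_p^t+\xi_k^t)\ge-R$ for every $p\in\mathcal P_k$. That is,
$$\operatorname{avg}u(\lambda_k^t)-\operatorname{avg}u(\ell_p^t)\le R/\Gamma_T+\operatorname{avg}|\xi_k^t| .$$
By Taylor's formula, exchanging $u$ with the average costs at most $C\Phi$. Since $u'\ge c$,
$$\operatorname{avg}(\lambda_k^t-\ell_p^t)\le C\big(\Phi+R/\Gamma_T+\operatorname{avg}|\xi_k^t|\big).$$
Pair this with an equilibrium $\mu^*$. By (1) and Lemma 4,
$$G_T\le C(\Phi+R/\Gamma_T).\tag{16}$$

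By (15) and (16), $G_T\le B(G_T-g_T)+C_2R/\Gamma_T$, where $C_2$ depends only on $u$ and $2\le B=O(Q^{20})$. Put $U_T=G_T+C_2R/\Gamma_T$. Rearranging gives $g_T\le(1-1/B)U_T$, and so
$$U_{T+1}=\frac{\Gamma_TU_T+\eta_Tg_T}{\Gamma_{T+1}}\le U_T\Big(1-\frac{\eta_T}{B\,\Gamma_{T+1}}\Big).$$

At the first $T$ with $\Gamma_T\ge R$, we have $\Gamma_T\le2R$ and $U_T\le1+C_2$. From then on, $\eta_T/\Gamma_{T+1}\ge\frac12\ln(\Gamma_{T+1}/\Gamma_T)$. Multiplying the inequalities gives
$$G_T\le U_T\le(1+C_2)\Big(\frac{2R}{\Gamma_T}\Big)^{1/(2B)}.$$
For $\Gamma_T<R$, the theorem follows from $G_T\le1$. Convergence to $\mathcal N$ follows from the continuity of $V$ on the compact state space. ∎

If $u$ is affine, the term $\Phi$ is absent from (16), and we recover the known rate $O(R/\Gamma_T)$.

## 5 Summary

Let $u$ be $C^2$ with $u'>0$, and run Hedge with $\eta_t\le c_0/Q$. Consider the value of $\Gamma_T/R$ needed to bring the potential gap below $\epsilon$, in the worst case over games with condition number at most $Q$.

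- If $u$ is affine, it is $O(1/\epsilon)$, whatever the value of $Q$.
- If $u$ is not affine, $\epsilon<\varepsilon_0(u)$ and $Q$ is large, it lies between $2^{cQ^{1/3}}$ and $(C/\epsilon)^{CQ^{20}}$.

The convergence of Hedge therefore extends to every such loss scale, while a polynomial convergence time extends to none but the affine ones.

**Future work.** We have not optimized the exponents $1/3$ and $20$. The example uses prescribed path lists and a growing number of populations. We do not know whether the same slowdown occurs for a single population that may use every path of the graph.
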